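# Regularized Discriminant Analysis: A Short Derivation of the Large Dimensional Error

Claude

*Autonomous unpublished manuscript*

**Abstract—Yang, Elkhalil, Kammoun, Al-Naffouri and Alouini gave a deterministic equivalent for the error of regularized discriminant analysis (RDA) when the dimension and the training size grow proportionally. We derive this equivalent by one telescoping argument, in which the training samples are inserted one at a time into the deterministic resolvent. No result of random matrix theory is used. The calculation also shows that the published statement needs two repairs: its centering lacks an explicit term, which vanishes for regularized quadratic discriminant analysis but not in general, and degenerate covariances must be excluded. We prove the repaired theorem with the rate $p^{-1/2}$ in all moments and with almost sure convergence, and we show by example that both repairs are needed.**

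## I. Introduction

Discriminant analysis classifies an observation by comparing estimated Gaussian likelihoods. In high dimension the sample covariances are unreliable, and Friedman's RDA [1] shrinks them twice: toward the pooled covariance, with a parameter $\lambda$, and toward the identity, with a parameter $\gamma$. The endpoints $\lambda=1$ and $\lambda=0$ are the regularized linear and quadratic rules, R-LDA and R-QDA.

The large dimensional error of R-LDA is studied in [2], [3], and that of both endpoints in [4]. Yang et al. [5, Theorem 2] treat $0\le\lambda<1$. They take a central limit theorem from [4] and state equivalents for a log-determinant and for traces of one and two resolvents. The proofs of these equivalents are deferred to a full version, which we have not been able to consult. The usual route to such results (see [6]–[8]) derives an approximate self-consistent equation, proves its stability and bounds the fluctuations. Further arguments then handle determinants and products of resolvents. RDA is a demanding case, because traces of size $p$ must be known to within $o(\sqrt p)$.

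We keep the reduction of [4], [5] to a Gaussian quadratic form and replace the rest. The deterministic resolvent is joined to the random one by a path along which it is nearly a martingale. Each equivalent is then a sum of Sherman–Morrison increments. This needs no self-consistent equation for the random resolvent, no separate concentration argument and no integral formula for the determinant.

The path is a discrete form of known ideas. Replacing summands one at a time is Lindeberg's device, and successive rank-one updates go back to [9]. Moving a deterministic term so that a resolvent stays nearly constant is the method of characteristics [10], [11], applied to products of resolvents in [12]. A similar compensation appears in [13].

Our contributions are the following.

- We give a short, complete proof of the error formula. Its only substantial inputs are the inequalities of Burkholder and Berry–Esseen.
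- We find a term $\kappa$ missing from [5] and determine exactly when it can be omitted.
- We obtain a convergence rate and almost sure convergence, where [5] states convergence in probability.

Section II describes the classifier. Section III contains the results and all proofs, Section IV gives the counterexamples, and Section V concludes.

## II. Problem Statement

### A. Notations

The spectral, Frobenius and nuclear norms of a $p\times p$ matrix are $\|A\|$, $\|A\|_F$ and $\|A\|_*$, and its determinant is $|A|$. We often use $|\operatorname{tr}AB|\le\|A\|_*\|B\|$ and $\|A\|_F\le\min(\|A\|_*,\sqrt p\|A\|)$. The standard normal distribution function is $\Phi$.

The letters $K,K_r$ denote positive constants that may change from line to line. They do not depend on $p$ or on the step index $l$ used below, and $p$ is always taken large. For a possibly random $X$, we write
$$X=\mathcal O(\varepsilon)\quad\text{if}\quad \|X\|_{L^r}\le K_r\varepsilon\ \text{ for every } r\ge2 .$$
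Such bounds can be added and multiplied, by the inequalities of Minkowski and Cauchy–Schwarz.

We use three classical facts. First, Burkholder's inequality [14] gives, for martingale differences $d_l$ and $r\ge2$,
$$\Big\|\sum_l d_l\Big\|_{L^r}^2\le K_r\sum_l\|d_l\|_{L^r}^2. \tag{1}$$
Second, if $z\sim\mathcal N(0,C)$ with $\|C\|\le K/p$, and $A$ is deterministic, then
$$z^TAz-\operatorname{tr}CA=\mathcal O(\|A\|_F/p),\qquad z^TAz=\mathcal O(\|A\|_*/p). \tag{2}$$
This follows from (1) after diagonalizing the symmetric part of $C^{1/2}AC^{1/2}$. Third, Gronwall's lemma says that if $0\le e_l\le\varepsilon+a\sum_{j<l}e_j$ for $l=0,1,\dots$, with $a\geq0$, then $e_l\le\varepsilon(1+a)^l$.

### B. RDA Classifier for Binary Classification

Class $i\in\{0,1\}$ has law $\mathcal N(\mu_i,\Sigma_i)$ on $\mathbb R^p$ and prior $\pi_i$. Put $\mu=\mu_0-\mu_1$ and $\Delta=\Sigma_0-\Sigma_1$. In [5] the two training sizes differ by $o(1)$, so they are eventually equal. We call their common value $m$. The training samples are independent, with sample means $\bar x_k$ and unbiased sample covariances $\widehat\Sigma_k$.

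Fix $0\le\lambda\le1$ and $0<\gamma<1$. The endpoints of $\gamma$ are left out because at $\gamma=0$ the error formula divides by zero, and at $\gamma=1$ the inverses below need not exist. Set
$$\rho=1-\gamma,\qquad \alpha=\frac{\gamma}{1+\lambda},\qquad \beta=\lambda\alpha,\qquad H_k=\big(\rho I+\alpha\widehat\Sigma_k+\beta\widehat\Sigma_{1-k}\big)^{-1}.$$
In the notation of [5], $\alpha=\alpha_0=\beta_1$ and $\beta=\beta_0=\alpha_1$. RDA assigns $x$ to the class $k$ that maximizes
$$\tfrac12\log|H_k|-\tfrac12(x-\bar x_k)^TH_k(x-\bar x_k)+\log\pi_k .$$
Write $x=\mu_i+\Sigma_i^{1/2}\omega$ with $\omega\sim\mathcal N(0,I)$. Given the training data, the error on class $i$ is
$$\epsilon_i=\mathbb P_\omega\big[(-1)^i(\omega^TB_i\omega+2\omega^Ty_i-\xi_i)<0\big],$$
where
$$\begin{aligned}
B_i&=\Sigma_i^{1/2}(H_1-H_0)\Sigma_i^{1/2},\\
y_i&=\Sigma_i^{1/2}\big[H_1(\mu_i-\bar x_1)-H_0(\mu_i-\bar x_0)\big],\\
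\xi_i&=\log\frac{|H_1|}{|H_0|}+\sum_{k=0}^1(-1)^k(\mu_i-\bar x_k)^TH_k(\mu_i-\bar x_k)+2\log\frac{\pi_1}{\pi_0}.
\end{aligned}$$

## III. Main Results

### A. Technical Assumptions

*Assumption 1 (Data scaling):* $m/p\to c\in(0,\infty)$ and $\log(\pi_1/\pi_0)=\mathcal O(1)$.

*Assumption 2 (Mean scaling):* $\|\mu\|^2=\mathcal O(\sqrt p)$.

*Assumption 3 (Covariance scaling):* $\|\Sigma_i\|=\mathcal O(1)$.

*Assumption 4 (Covariance separation):* $\|\Delta\|_*=\mathcal O(\sqrt p)$.

These are in force throughout, and they follow from the assumptions of [5]. There $\pi_i\to1/2$, and $\Delta$ has $\mathcal O(\sqrt p)$ eigenvalues of size $\mathcal O(1)$, the others being $\mathcal O(p^{-1/2})$.

### B. Central Limit Theorem

Define
$$X_i=\frac{(-1)^i(\xi_i-\operatorname{tr}B_i)}{\sqrt p},\qquad V_i=\frac{2\operatorname{tr}B_i^2+4\|y_i\|^2}{p}.$$
If $V_i=0$, read $\Phi(X_i/\sqrt{V_i})$ as $1/2$.

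**Theorem 1:** We have $\|y_i\|^2=\mathcal O(\sqrt p)$ and
$$V_i\,\big|\epsilon_i-\Phi(X_i/\sqrt{V_i})\big|=\mathcal O(p^{-1/2}).$$

*Proof:* By (2), the vector $\eta_k=\bar x_k-\mu_k\sim\mathcal N(0,\Sigma_k/m)$ satisfies $\|\eta_k\|^2=\mathcal O(1)$. Since $\|H_k\|\le1/\rho$, the bound on $y_i$ follows, and also $\|B_i\|\le K$.

Condition on the training data. In an eigenbasis of $B_i$, the variable $\omega^TB_i\omega+2\omega^Ty_i-\operatorname{tr}B_i$ is a sum of independent centered terms with total variance $pV_i$. The sum $M$ of their third absolute moments satisfies
$$M\le K(\|B_i\|_F^2+\|y_i\|^3)\le K(\sqrt p+\|y_i\|^2)\sqrt{pV_i}.$$
By the Berry–Esseen inequality [15, Sec. XVI.5], the distribution function of the standardized sum is uniformly within $KM/(pV_i)^{3/2}$ of $\Phi$. Multiplying by $V_i$ gives the bound $K(\sqrt p+\|y_i\|^2)/p$. ∎

### C. Deterministic Equivalent

For $t\ge0$, let
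$$Q_k(t)=\Big(\rho I+\frac{\alpha\Sigma_k}{1+\alpha t}+\frac{\beta\Sigma_{1-k}}{1+\beta t}\Big)^{-1},\qquad f_k(t)=\frac1m\operatorname{tr}\Sigma_kQ_k(t).$$
Let $\delta_k\geq0$ solve $\delta_k=f_k(\delta_k)$, and put $Q_k=Q_k(\delta_k)$. Note that $I/K\preceq Q_k\preceq I/\rho$. Define
$$\tilde\delta_0=\frac{\alpha}{1+\alpha\delta_0},\qquad\tilde\delta_1=\frac{\beta}{1+\beta\delta_1},\qquad\phi=\frac1m\operatorname{tr}\Sigma_1Q_1\Sigma_1Q_1,$$
$$s_{00}=s_{11}=\tilde\delta_0^2+\tilde\delta_1^2,\qquad s_{01}=s_{10}=2\tilde\delta_0\tilde\delta_1,$$
$$\psi(t)=\log(1+\alpha t)-\frac{\alpha t}{1+\alpha t}+\log(1+\beta t)-\frac{\beta t}{1+\beta t}.$$
In this notation, the three deterministic quantities of [5] are
$$\begin{aligned}
\bar\xi_i&=\frac1{\sqrt p}\Big[\log\frac{|Q_1|}{|Q_0|}+m\psi(\delta_0)-m\psi(\delta_1)+(-1)^{i+1}\mu^TQ_{1-i}\mu\Big],\\
\bar b_i&=\frac1{\sqrt p}\operatorname{tr}\Sigma_i(Q_1-Q_0),\\
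\bar B&=\frac{2m}{p}\Big[\frac{\phi}{1-s_{00}\phi}-\frac{\phi}{1-s_{01}\phi}\Big].
\end{aligned}$$
The additional term is
$$\kappa=\frac{\tilde\delta_1^2\,\phi}{1-s_{00}\phi}\cdot\frac{\operatorname{tr}\Delta(Q_0+Q_1)}{\sqrt p}.$$

**Lemma 1:** Each $\delta_k$ exists, is unique and is at most $K$. Moreover,
$$\delta_0-\delta_1=\mathcal O(p^{-1/2}),\qquad\|Q_0-Q_1\|_*=\mathcal O(\sqrt p),\qquad\bar\xi_i,\ \bar b_i=\mathcal O(1).$$

*Proof:* Since $\beta\le\alpha$, the matrix $(1+\alpha t)Q_k(t)^{-1}$ increases with $t$, so $f_k(t)/(1+\alpha t)$ is nonincreasing. Thus $h_k(t)=(t-f_k(t))/(1+\alpha t)$ increases at least as fast as $t/(1+\alpha t)$. As $0\le f_k\le K$, it has exactly one zero, which lies in $[0,K]$.

The identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ and Assumption 4 give $|f_0-f_1|\le K/\sqrt p$. Hence
$$|\delta_0-\delta_1|\le K|h_0(\delta_1)|=K|h_0(\delta_1)-h_1(\delta_1)|\le K/\sqrt p .$$
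The same identity now bounds $\|Q_0-Q_1\|_*$, and therefore $\bar b_i$. For $\bar\xi_i$, use Assumption 2 and two Lipschitz bounds: that of $\psi$ on $[0,K]$, and that of $\log|A|$ in nuclear norm on $\{A\succeq I/K\}$, where its gradient $A^{-1}$ is bounded. ∎

**Proposition 1:** We have $1-s_{kk'}\phi\ge1/K$ for all $k,k'$, and
$$\xi_i/\sqrt p=\bar\xi_i+\mathcal O(p^{-1/2}), \tag{3}$$
$$\operatorname{tr}B_i/\sqrt p=\bar b_i+\kappa+\mathcal O(p^{-1/2}), \tag{4}$$
$$\operatorname{tr}B_i^2/p=\bar B+\mathcal O(p^{-1/2}). \tag{5}$$

The proof is in Section III-D. We first deduce the main theorem.

**Theorem 2:** Let $\lambda<1$ and $\nu=\frac1p\operatorname{tr}\Sigma_1^2>0$. Under Assumptions 1–4, for $i\in\{0,1\}$,
$$\epsilon_i-\Phi\Big((-1)^i\,\frac{\bar\xi_i-\bar b_i-\kappa}{\sqrt{2\bar B}}\Big)=\mathcal O\Big(\frac1{\nu^2\sqrt p}\Big). \tag{6}$$
The difference therefore tends to zero in probability whenever $\nu^2\sqrt p\to\infty$. It does so almost surely if $\liminf\nu>0$.

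*Proof:* We have $\nu/K\le\phi\le K\nu\le K$. Since $\alpha>\beta$, Lemma 1 gives $\tilde\delta_0-\tilde\delta_1\ge1/K$. By Proposition 1,
$$\bar B=\frac{2m}{p}\,\frac{(\tilde\delta_0-\tilde\delta_1)^2\phi^2}{(1-s_{00}\phi)(1-s_{01}\phi)}\in[\nu^2/K,\ K\nu^2]. \tag{7}$$
Put $\bar X=(-1)^i(\bar\xi_i-\bar b_i-\kappa)$ and $\bar V=2\bar B$. By Proposition 1 and Theorem 1, both $X_i-\bar X$ and $V_i-\bar V$ are $\mathcal O(p^{-1/2})$. Also,
$$\bar V\,\big|\Phi(X_i/\sqrt{V_i})-\Phi(X_i/\sqrt{\bar V})\big|\le2|V_i-\bar V|.$$
This is trivial if $V_i<\bar V/2$, and otherwise follows from $|\partial_t\Phi(x/\sqrt t)|\le1/t$. Consequently
$$\bar V\big|\epsilon_i-\Phi(\bar X/\sqrt{\bar V})\big|\le V_i\big|\epsilon_i-\Phi(X_i/\sqrt{V_i})\big|+3|V_i-\bar V|+\sqrt{\bar V}\,|X_i-\bar X|.$$
The right side is $\mathcal O(p^{-1/2})$, and (7) gives (6). Almost sure convergence follows from fourth moments and the Borel–Cantelli lemma. ∎

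*Special cases:*

1) *The statement in [5].* Theorem 2 of [5] asserts convergence in probability with $\kappa$ omitted. Suppose $\liminf\nu>0$. Then $\bar\xi_i,\bar b_i,\kappa$ are bounded, and $\bar B$ is bounded above and away from zero. By (6), that assertion holds if and only if $\kappa\to0$, that is,
$$\lambda\operatorname{tr}\Delta(Q_0+Q_1)=o(\sqrt p). \tag{8}$$
In particular, it holds as printed for R-QDA, and whenever $\|\Delta\|_*=o(\sqrt p)$.

2) *Larger means.* Convergence in probability does not need Assumption 2. Without it, the same proofs give
$$\sqrt p\,X_i=-\mu^TQ_{1-i}\mu+\mathcal O(\sqrt p+\|\mu\|^2/\sqrt p),\qquad pV_i=\mathcal O(p+\|\mu\|^2).$$
If $\|\mu\|^2/\sqrt p\to\infty$, Chebyshev's inequality in $\omega$ shows that $\epsilon_i\to0$ in probability, and the deterministic term in (6) also tends to zero. Arbitrary means follow by passing to subsequences.

### D. Proof of Proposition 1

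**The path.** Let $N=m-1$. An orthogonal change of variables within each Gaussian sample gives
$$\widehat\Sigma_0=\sum_{l=1}^{N}z_lz_l^T,\qquad\widehat\Sigma_1=\sum_{l=N+1}^{2N}z_lz_l^T .$$
Here the $z_l\sim\mathcal N(0,C_l)$ are independent of one another and of the sample means, with $C_l=\Sigma_0/N$ for $l\le N$ and $C_l=\Sigma_1/N$ otherwise.

Fix $i,k$, and abbreviate $\Sigma=\Sigma_i$, $Q=Q_k$, $\delta=\delta_k$. By Assumption 4,
$$\|C_l-\Sigma/N\|_*\le Kp^{-1/2},\qquad c_l:=\operatorname{tr}(C_l-\Sigma_k/N)Q=\mathcal O(p^{-1/2}). \tag{9}$$
Let $w_l=\alpha$ if $z_l$ comes from class $k$, and $w_l=\beta$ otherwise. With $u_l=w_l/(1+w_l\delta)$, define
$$R_l=\Big(\rho I+\sum_{j\le l}w_jz_jz_j^T+\sum_{j>l}u_jC_j\Big)^{-1}.$$
Then $R_0=Q$, $R_{2N}=H_k$ and $\|R_l\|\le1/\rho$.

**One increment.** At step $l$, drop the index from $z_l,C_l,w_l,u_l$. Let $P$ be the inverse above with its $l$-th summand deleted. It depends only on the past $z_1,\dots,z_{l-1}$, and we always apply (2) conditionally on this past. Put
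$$q=z^TPz,\qquad\theta=\operatorname{tr}CP,\qquad\hat u=\frac{w}{1+wq}.$$
Then $q-\theta$ is a martingale difference of size $\mathcal O(p^{-1/2})$. Also $u,\hat u\in[0,1]$ and $u-\hat u=u\hat u(q-\delta)$. The Sherman–Morrison and resolvent identities give
$$R_l=P-\hat uPzz^TP,\qquad R_{l-1}=P-uPCP+u^2PCR_{l-1}CP. \tag{10}$$
In particular $\|P-R_{l-1}\|\le K/p$. Since $\delta=\frac1m\operatorname{tr}\Sigma_kQ$, this yields
$$\theta-\delta=\operatorname{tr}C(R_{l-1}-Q)+c_l+\mathcal O(1/p). \tag{11}$$
For any $A$ determined by the past, subtracting the identities in (10) gives
$$\operatorname{tr}A(R_l-R_{l-1})=d_l(A)+u\hat u\,(q-\delta)\,z^TPAPz+E_l(A), \tag{12}$$
where $|E_l(A)|\le K\|A\|_*/p^2$, and
$$d_l(A)=u\,(\operatorname{tr}CPAP-z^TPAPz)$$
is a martingale difference.

**Step 1: The path stays near $Q$.** Fix $r\geq2$, and let $e_l$ be the supremum of $\|\operatorname{tr}A(R_l-Q)\|_{L^r}$ over deterministic $A$ with $\|A\|_*\le1$. By (9) and (11),
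$$\|\theta-\delta\|_{L^r}\le K_r(e_{l-1}+p^{-1/2}).$$
Split $q-\delta=(q-\theta)+(\theta-\delta)$, where the second part is determined by the past. By (2), the middle term of (12) then has $L^r$ norm at most $K_r(e_{l-1}+p^{-1/2})/p$. Each $d_l(A)$ is $\mathcal O(1/p)$, so their partial sums are $\mathcal O(p^{-1/2})$ by (1). Summing (12),
$$e_l\le K_rp^{-1/2}+\frac{K_r}{p}\sum_{j<l}e_j .$$
Since $l\le2N\le Kp$, Gronwall's lemma gives $e_l\le K_rp^{-1/2}$. Thus, for deterministic $A$,
$$\operatorname{tr}A(R_l-Q)=\mathcal O(\|A\|_*/\sqrt p),\qquad q-\delta=\mathcal O(p^{-1/2}),\qquad\hat u-u=\mathcal O(p^{-1/2}). \tag{13}$$

**Step 2: The determinant and the means.** The $p$ eigenvalues of $CP$ lie in $[0,K/p]$, so $\log|I+uCP|=u\theta+\mathcal O(1/p)$. By Taylor's formula at $q=\delta$ and (13),
$$\begin{aligned}
\log|R_{l-1}|-\log|R_l|&=\log(1+wq)-\log|I+uCP|\\
&=\log(1+w\delta)-u\delta+u(q-\theta)+\mathcal O(1/p).
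\end{aligned}$$
The terms $u(q-\theta)$ sum to $\mathcal O(1)$ by (1). Therefore
$$\log|H_k|=\log|Q_k|-m\psi(\delta_k)+\mathcal O(1).$$
Next, $\eta_k=\bar x_k-\mu_k$ is Gaussian and independent of $H_k$, so $\mu^TH_k\eta_k=\mathcal O(\|\mu\|/\sqrt p)$ and $\eta_k^TH_k\eta_k=\mathcal O(1)$. Taking $A=\mu\mu^T$ in (13), we get
$$(\mu_i-\bar x_k)^TH_k(\mu_i-\bar x_k)=\mathbf 1_{k\ne i}\,\mu^TQ_k\mu+\mathcal O(1+\|\mu\|^2/\sqrt p).$$
The last two displays prove (3).

**Step 3: Two resolvents.** Let primes denote the same construction for a class $k'$, possibly equal to $k$, with the same vectors $z_l$. Set
$$\tau_l=\frac1N\operatorname{tr}\Sigma R_l\Sigma R_l'\in[0,K].$$
Lemma 1 and Assumption 4 give $\tau_0=\phi+\mathcal O(p^{-1/2})$. By (2), (9) and (10),
$$z^TP\Sigma P'z=\tau_{l-1}+\mathcal O(p^{-1/2}). \tag{14}$$
With $Y=R_l-R_{l-1}$ and $Y'=R_l'-R_{l-1}'$,
$$N(\tau_l-\tau_{l-1})=\operatorname{tr}(\Sigma R'_{l-1}\Sigma)Y+\operatorname{tr}(\Sigma R_{l-1}\Sigma)Y'+\operatorname{tr}\Sigma Y\Sigma Y'.$$
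The matrices in parentheses have bounded spectral norm and are determined by the past. So the first two terms are $\mathcal O(p^{-1/2})$, by (12), (2) and (13). By (10), $Y$ differs from $-\hat uPzz^TP$ by a matrix of spectral norm at most $K/p$, and likewise for $Y'$. The third term is therefore $\hat u\hat u'(z^TP\Sigma P'z)^2+\mathcal O(1/p)$. With (13) and (14), this gives
$$\tau_l-\tau_{l-1}=\frac{uu'}{N}\,\tau_{l-1}^2+\mathcal O(p^{-3/2}).$$

To solve this recursion, introduce the bounded deterministic numbers
$$g_l=1-\frac{\phi}{N}\sum_{j\le l}u_ju_j'.$$
Then $T_l=g_l\tau_l-\phi$ satisfies $T_0=\mathcal O(p^{-1/2})$ and
$$T_l-T_{l-1}=g_l(\tau_l-\tau_{l-1})-\frac{\phi uu'}{N}\tau_{l-1}=\frac{uu'\tau_{l-1}}{N}\,T_{l-1}+\mathcal O(p^{-3/2}).$$
The last coefficient is at most $K/p$. Gronwall's lemma, applied to $\|T_l\|_{L^r}$, yields
$$g_l\tau_l=\phi+\mathcal O(p^{-1/2}). \tag{15}$$
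By Lemma 1, $g_{2N}=1-s_{kk'}\phi+\mathcal O(p^{-1/2})$. Taking expectations in (15),
$$(1-s_{kk'}\phi)(1+s_{kk'}\mathbb E\tau_{2N})=1+\mathcal O(p^{-1/2}).$$
The second factor lies in $[1,K]$, so $1-s_{kk'}\phi\ge1/K$. We may now divide in (15):
$$\frac1N\operatorname{tr}\Sigma H_k\Sigma H_{k'}=\frac{\phi}{1-s_{kk'}\phi}+\mathcal O(p^{-1/2}).$$
Expanding $\operatorname{tr}B_i^2$ proves (5).

**Step 4: The trace.** Take $k'=k$ and let $D_l=\operatorname{tr}\Sigma(R_l-Q)$. By (9) and (13), replacing $C$ with $\Sigma/N$ in the first term on the right of (11) costs $\mathcal O(1/p)$. Hence
$$q-\delta=(q-\theta)+D_{l-1}/N+c_l+\mathcal O(1/p). \tag{16}$$
By (13)–(15), $g_l\,u\hat u\,z^TP\Sigma Pz=\phi u^2+\mathcal O(p^{-1/2})$. So (12) with $A=\Sigma$ becomes
$$g_l(D_l-D_{l-1})=g_ld_l(\Sigma)+\phi u^2(q-\delta)+\mathcal O(1/p).$$
Insert (16) and use $g_{l-1}=g_l+\phi u^2/N$:
$$g_lD_l-g_{l-1}D_{l-1}=\big[g_ld_l(\Sigma)+\phi u^2(q-\theta)\big]+\phi u^2c_l+\mathcal O(1/p).$$
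The bracket is a martingale difference of size $\mathcal O(p^{-1/2})$, so it sums to $\mathcal O(1)$. On class $k$ we have $c_l=0$. On each of the other $N$ steps,
$$c_l=\frac1N\operatorname{tr}(\Sigma_{1-k}-\Sigma_k)Q_k,\qquad u=\tilde\delta_1+\mathcal O(p^{-1/2}).$$
Summing from $D_0=0$ and dividing by $g_{2N}$ gives
$$\operatorname{tr}\Sigma_i(H_k-Q_k)=\frac{\tilde\delta_1^2\phi}{1-s_{00}\phi}\operatorname{tr}(\Sigma_{1-k}-\Sigma_k)Q_k+\mathcal O(1).$$
Subtracting the case $k=0$ from the case $k=1$ proves (4). ∎

## IV. Examples

*The term $\kappa$ is needed.* The first experiment of [5] uses $\gamma=\lambda=1/2$, $\|\mu\|^2=4\sqrt p$, $[\Sigma_0]_{jl}=0.6^{|j-l|}$ and $\Sigma_1=\Sigma_0+2\Pi$, where $\Pi$ projects onto the first $\lfloor\sqrt p\rfloor$ coordinates. Here $\nu\ge1$ and
$$\operatorname{tr}\Delta(Q_0+Q_1)=-2\operatorname{tr}\Pi(Q_0+Q_1)\le-\sqrt p/K .$$
Thus (8) fails and $\limsup\kappa<0$. By Theorem 2, the formula without $\kappa$ underestimates $\epsilon_0$ and overestimates $\epsilon_1$ by amounts bounded away from zero. The opposite signs make this harder to see in the total error $\pi_0\epsilon_0+\pi_1\epsilon_1$.

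*An independent check of $\kappa$.* Proposition 1 also holds at $\lambda=1$. There $H_0=H_1$ and $\operatorname{tr}B_i=0$, so (4) can be tested by hand. Take $m=p$, $\gamma=1/2$ and $\Sigma_k=\sigma_kI$, with $\sigma_1=5/6$ and $\sigma_0=(1+p^{-1/2})\sigma_1$. The fixed point equations read
$$\sigma_k=\delta_k\Big(\frac12+\frac{\sigma_0+\sigma_1}{4+\delta_k}\Big).$$
They give $\delta_k\to1$ and, on subtraction, $\sqrt p(\delta_0-\delta_1)\to25/23$. Hence
$$\bar b_1=\sqrt p\Big(\delta_1-\frac{\delta_0}{1+p^{-1/2}}\Big)\to-\frac2{23},$$
so $\bar b_1$ alone does not approximate $\operatorname{tr}B_1/\sqrt p=0$. On the other hand, $\phi\to1$, $\tilde\delta_k\to1/5$ and $\operatorname{tr}\Delta(Q_0+Q_1)/\sqrt p\to2$. Thus $\kappa\to2/23$, as (4) requires.

*Some nondegeneracy is needed.* Let $\lambda<1$, let $\mu$ be a unit vector, and take $\Sigma_0=\Sigma_1=\mu\mu^T$. Assumptions 2–4 hold and $\nu=1/p$. We have $\bar b_i=\kappa=0$ and $(-1)^i\bar\xi_i\le-1/(K\sqrt p)$, while $\bar B\le K/p^2$ by (7). The formula therefore predicts that both errors vanish. But the classes are unit-variance Gaussians on a line with means one unit apart, so every classifier has $\epsilon_0+\epsilon_1\ge2\Phi(-1/2)$.

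## V. Conclusion

All the deterministic equivalents behind the RDA error follow by summing rank-one updates along one path from $Q_k$ to $H_k$. For nondegenerate covariances, this proves the formula of [5] in every case where it is true, and supplies the missing term in the others. When the formula is used to tune $(\gamma,\lambda)$, the term $\kappa$ should be included. It requires no further fixed point computation.
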